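# NON-IMPROVABLE PROJECTIONS FOR LEARNING STOCHASTIC CONTROL WITH CONVEX LIPSCHITZ ACTION VALUES

Claude

*Autonomous unpublished manuscript*

We study finite-horizon control problems with bounded rewards and unknown dynamics. The optimal action values are assumed convex and Lipschitz in a bounded $d$-dimensional variable, and nothing is assumed about the transition law. A polynomial-time method, based on non-improvable projections, produces a policy and a high-probability upper bound on the optimal value in each of $K$ episodes. Their expected total gap, and hence the regret, is at most of order $K^{(d+3)/(d+5)}$, up to logarithms and powers of the horizon and of the number of discrete positions. For arbitrary initial states, this order of the gap is optimal. The order improves to $K^{(d+2)/(d+4)}$ in two cases: when the visited laws have a common finite majorant, as for an uncontrolled state, and when the Bellman operator preserves the convex Lipschitz class and the initial states are i.i.d. Under either hypothesis this is the minimax order of the regret.

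**1. Introduction.** Convex value functions arise in storage management, in option pricing and in control under partial observation. When the dynamics are known only through sampled paths, one would like convexity to replace the basis functions of the least squares Monte Carlo method [13].

Hinz [6] proposed to improve a convex fit $\phi$ repeatedly, using constants and maxima $\phi\vee l$ with affine functions $l$. He called a fit which admits no such improvement *non-improvable*, and gave a sufficient condition for it to be the convex least squares fit. Convergence of related schemes is studied in [7], [16], [24]. The question behind this work is quantitative: *how many paths are needed to control a system if convexity of its optimal values is all that is known?*

For a single regression step the answer is understood. A convex Lipschitz function of $d$ variables can be estimated from $K$ observations with error $K^{-2/(d+4)}$. Convex least squares misses this rate for $d\ge5$ [10], while other computable estimators nearly attain it [11].

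Control adds two difficulties. First, the data depend on the policy. Second, the regression target in backward induction need not be convex, since it is the Bellman image of an *estimated* value function. An assumption on the optimal values alone can therefore be very weak. Even linear optimal action values allow exponential lower bounds [21].

The closest results we know under an assumption of this kind use Lipschitz continuity, and give regret of order $K^{(d+1)/(d+2)}$ [19], [18], [2]. Results for richer classes assume more: smooth transitions or Bellman images [14], [8], closure of the class under the Bellman operator [9], deterministic dynamics [22], or a simulator which can be reset [15].

We show that convexity needs none of these. For convex Lipschitz action values we obtain regret of order $K^{(d+3)/(d+5)}$, which improves on the Lipschitz order for every $d\ge2$. The number of paths sufficient for accuracy $\theta$ falls from $\theta^{-(d+2)}$ to $\theta^{-(d+5)/2}$, up to logarithms. For an uncontrolled state as in [6], and in the other cases of Theorem 4.2, we reach the regression rate itself.

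The method rests on a property of non-improvable projections which survives when the target is not convex: they are unbiased on average, and they dominate every affine minorant of the target. It is never necessary to decide whether they equal the least squares fit.

Section 2 describes the problem and Section 3 the algorithm. Section 4 states the upper and lower bounds, which are proved in Section 6.

**2. Learning control of a Markov system.** At each time $t=1,\dots,N$ an agent observes a state $x_t$ in a measurable space and selects an action $a_t$ from a finite set, which may depend on the state. An unknown Markov kernel then produces a reward $r_t\in[0,1]$ and the next state $x_{t+1}$. Write $V_t^\pi$ for the value of a policy $\pi$. The optimal values satisfy $V^*_{N+1}=0$ and

$$Q_t^*(x,a)=E\big(r_t+V^*_{t+1}(x_{t+1})\mid x_t=x,\ a_t=a\big),\qquad V_t^*(x)=\max_aQ_t^*(x,a).$$

Let $\mathcal P$ be a set of $m$ *positions*, and let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$. We call $\zeta=(p,z)\in\mathcal P\times\mathbb B$ a *site*. The agent knows measurable maps

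$$\varphi_t(x,a)\in\mathcal P\times\mathbb B,\qquad \rho_t(x,a)\in[0,1],$$

and constants $L_t\in[0,1]$. Sites in the range of $\varphi_t$ are called *attainable*. The offset $\rho_t$ represents a known part of the value and may be zero.

Let $\mathcal C_t$ consist of the functions $f$ on $\mathcal P\times\mathbb R^d$ such that each $f(p,\cdot)$ is convex and $L_t$-Lipschitz. Our standing assumption is

$$Q_t^*+\rho_t=g_t\circ\varphi_t\quad\text{for some unknown }g_t\in\mathcal C_t,\qquad t=1,\dots,N.\tag{A}$$

Larger Lipschitz constants are handled by rescaling the rewards.

**Examples.**

1. In the model of [6], the state is $x=(p,z)$, where $z$ evolves freely and $p$ moves to $\alpha(p,a)$. The reward $R_t$ is known. For bounded states and rewards take $\varphi_t=(\alpha(p,a),z)$ and $\rho_t=1-R_t$. Then (A) says that the optimal continuation values are convex and Lipschitz.
2. Suppose the agent observes the belief $z$ of a partially observed system with $d$ hidden states. The action values are maxima of linear functions of $z$ with coefficients in $[0,N]$. Thus (A) holds with $\varphi_t=(a,z)$, after the rewards are divided by $N\sqrt d$.
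3. Suppose $Q_t^*$ is a function of $z\in\mathbb B$ with bounded first and second derivatives. After rescaling, (A) holds with $\rho_t=|z|^2/4$. Smooth action values are therefore covered, with no smoothness of the transitions.

The agent runs $K$ episodes and cannot reset the system within an episode. Unless stated otherwise, the initial state $x_1^k$ of episode $k$ is arbitrary and may depend on earlier episodes. On seeing it, the agent announces a number $v_k$ and follows a policy $\pi_k$.

The announcements are *valid* if $v_k\ge V_1^*(x_1^k)$ for all $k$. Such announcements are a form of the policy certificates of [4]. We measure performance by the regret and by the total gap,

$$\mathrm{Reg}_K=E\sum_{k=1}^K\big(V_1^*-V_1^{\pi_k}\big)(x_1^k),\qquad \Gamma_K=\mathrm{Reg}_K+E\sum_{k=1}^K\big(v_k-V_1^*(x_1^k)\big)^+ .$$

Finally, define the Bellman operator by

$$(T_tf)(x,a)=\rho_t(x,a)+E\Big(r_t+\max_{a'}\,(f\circ\varphi_{t+1}-\rho_{t+1})(x_{t+1},a')\ \Big|\ x_t=x,\ a_t=a\Big),$$

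where the maximum is read as zero for $t=N$. This operator is monotone, it uses $f$ only at attainable sites, and $T_tg_{t+1}=g_t\circ\varphi_t$.

**3. Non-improvable projections and convexity.** Let $\phi$ be a non-improvable fit to data $(z_i,y_i)$. Since $\phi\vee l-\phi=(l-\phi)^+$, the first-order conditions [6, (6.4)] read

$$\sum_i\big(y_i-\phi(z_i)\big)=0,\qquad \sum_i\big(y_i-\phi(z_i)\big)\big(l(z_i)-\phi(z_i)\big)^+\le0\quad\text{for all affine }l.\tag{3.1}$$

If $l(z_i)\le y_i$ for all $i$, the second condition forces $l(z_i)\le\phi(z_i)$ for all $i$. This conclusion does not need the data to come from a convex function. We use it to test, one affine function at a time, which ones can support $g_t$.

**3.1. A sequential projection.** Fix $\varepsilon\in(0,1]$ and put

$$c_t=5(N-t+1),\qquad B=5N+3.$$

Let $\mathcal L_t$ be the finite set of functions $l(z)=c+\langle s,z\rangle$ with

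$$s\in\frac{\varepsilon}{4\sqrt d}\,\mathbb Z^d,\quad |s|\le L_t,\qquad c\in\frac\varepsilon2\,\mathbb Z\cap[-2,c_t].$$

Write $\Lambda=\max_t|\mathcal L_t|$.

For each pair $(t,p)$ we keep a weight $w(l)$ and a score $S(l)$ for every $l\in\mathcal L_t$. Initially $w(l)=1/|\mathcal L_t|$ and $S(l)=0$. The weights define the convex function

$$\phi(z)=\min\Big\{b\ge-1:\ \sum_{l\in\mathcal L_t}w(l)\,(l(z)-b)^+\le1\Big\}.\tag{3.2}$$

On receiving an observation $(z,y)$, we compute $b=\phi(z)$ and $h(l)=(l(z)-b)^+$, and update

$$w(l)\leftarrow w(l)\Big(1+\frac{(y-b)\,h(l)}{4B^2}\Big),\qquad S(l)\leftarrow S(l)+h(l)^2.\tag{3.3}$$

Lemma 6.1 shows that the forecasts $b$ satisfy an approximate form of (3.1), whatever the order of the data. The multiplicative update is of the kind used in [12], [3]. Choosing the forecast so as to control the total weight is an idea from defensive forecasting [20].

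**3.2. An algorithm for control with upper bounds.** Put

$$\beta=9B^2\ln(4mNK\Lambda),$$

and call $l$ *admissible* for $(t,p)$ while its score there is at most $\beta$. Episode $k$ has three steps.

- **Step 1 (Envelope).** Using the scores from earlier episodes, set
$$U_t^k(p,z)=\max\big(\{0\}\cup\{\varepsilon+l(z):\ l\text{ admissible for }(t,p)\}\big),$$
$$\hat V_t^k(x)=\max_a\,(U_t^k\circ\varphi_t-\rho_t)(x,a),\qquad \hat V^k_{N+1}=0.$$
Announce $v_k=\hat V_1^k(x_1^k)$.
- **Step 2 (Control).** At each time $t$ take an action $a_t^k$ attaining $\hat V_t^k(x_t^k)$. Record the site $\zeta_t^k=(p_t^k,z_t^k)=\varphi_t(x_t^k,a_t^k)$ and the response
$$y_t^k=\rho_t(x_t^k,a_t^k)+r_t^k+\hat V_{t+1}^k(x_{t+1}^k).$$
- **Step 3 (Projection).** For each $t$, apply (3.3) to the pair $(t,p_t^k)$ with the observation $(z_t^k,y_t^k)$. Denote the forecast by $b_t^k$.

**Remark.** The functions $U_t^k$ belong to $\mathcal C_t$ and do not increase with $k$. On $\mathcal P\times\mathbb B$ they lie in $[0,c_t+2]$, so $y_t^k\in[-1,c_t-1]$. All responses, forecasts and envelope values therefore lie in the interval $[-1,5N+2]$, whose length is $B$.

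**4. Rates for approximate stochastic control.** Put $\lambda=\ln(4mNK)$, and let $C_0\ge19$ be a sufficiently large absolute constant. If the value of $\varepsilon$ prescribed below exceeds one, the stated bound is reached by announcing $v_k=N$ and acting arbitrarily. We may therefore suppose that $\varepsilon\le1$.

THEOREM 4.1. *Assume (A), allow arbitrary initial states, and run the algorithm with*

$$\varepsilon=C_0\,(mN^4\lambda/K)^{2/(d+5)}.$$

*The announcements are valid with probability at least $1-1/(4K)$, and*

$$\mathrm{Reg}_K\le\Gamma_K\le12\,C_0\,N\,(mN^4\lambda)^{\frac2{d+5}}\,K^{\frac{d+3}{d+5}}.$$

*The number of arithmetic operations and of evaluations of $\varphi_t,\rho_t$ is polynomial in $K$, $N$, $m$, $d$ and the number of actions.*

The bound on the gap does not involve the number of actions. For i.i.d. initial states, a policy drawn uniformly from $\pi_1,\dots,\pi_K$ loses $\mathrm{Reg}_K/K$ in expectation. This loss is at most $\theta$ as soon as $K\ge mN^4\lambda\,(12C_0N/\theta)^{(d+5)/2}$.

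The rate improves under either of the following conditions.

**(B)** The initial states are drawn from a fixed law, independently of the past. For $t<N$ and every $f\in\mathcal C_{t+1}$ there is $F\in\mathcal C_t$ with $T_tf=F\circ\varphi_t$.

**(C)** For each $t$ there is a measure $\nu_t$ on the sites, of total mass at most $M$, with the following property. Under every policy, the law of $\zeta_t^k$ given the earlier episodes is at most $\nu_t$.

Condition (B) is the preservation of convexity familiar from linear dynamics [7]. Condition (C) is the coverability condition of [23], imposed on sites only. The agent needs to know $M$ but not $\nu_t$. In Example 1 with i.i.d. paths of the free state, (C) holds with $M=m$, whatever the transition kernel.

THEOREM 4.2. *Assume (A) and one of (B), (C). Under (B) put $M=1$. Run the algorithm with*

$$\varepsilon=C_0\,(mMN^4\lambda^3/K)^{2/(d+4)}.$$

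*Then validity and running time are as in Theorem 4.1, and*

$$\mathrm{Reg}_K\le\Gamma_K\le12\,C_0\,N\,(mMN^4\lambda^3)^{\frac2{d+4}}\,K^{\frac{d+2}{d+4}}.$$

The next theorem gives lower bounds for all algorithms, regardless of running time.

THEOREM 4.3. *For every $d\ge1$ there is $c>0$ such that the following hold whenever $K\ge m$.*

*(a) Let $N=1$. Suppose an algorithm makes valid announcements with probability at least $3/4$, for every problem satisfying (A) and every sequence of initial states. Then for some such problem and sequence,*
$$\Gamma_K\ge c\,m^{\frac2{d+5}}K^{\frac{d+3}{d+5}}.$$

*(b) For every $N$ and every algorithm there is a problem satisfying (A), (B) and (C) with $M=2$ for which*
$$\mathrm{Reg}_K\ge c\,N\,m^{\frac2{d+4}}K^{\frac{d+2}{d+4}}.$$

*(c) Let $N=1$. For every algorithm there are a problem satisfying (A) and a sequence of initial states for which*
$$\mathrm{Reg}_K\ge c\,K^{1-1/\gamma},\qquad\gamma=\frac{d+5}2-\frac1{d+2}.$$
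*If $m\ge K^{2/(d+7)}$, the lower bound can be replaced by $c\,m^{\frac2{d+5}}K^{\frac{d+3}{d+5}}$.*

Thus the exponents of $K$ and $m$ in Theorem 4.2 are optimal for the regret. Those in Theorem 4.1 are optimal for the gap, and also for the regret when there are many positions. Since $\gamma>(d+4)/2$, part (c) shows that the regression rate is unattainable for arbitrary initial states, in every dimension.

**5. Conclusion.** For Lipschitz action values, convexity roughly halves the exponent of the dimension in the number of paths needed for control. This gain requires neither a model of the dynamics nor convex regression targets. The lower bounds show that convexity alone cannot remove the curse of dimensionality.

Two questions about the regret remain open under (A) alone with a fixed number of positions. For arbitrary initial states, our upper and lower exponents differ by $O(d^{-3})$. For i.i.d. initial states, we know only that the exponent lies between $(d+2)/(d+4)$ and $(d+3)/(d+5)$.

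**6. Appendix: Projections, descending sequences and lower bounds.** The letter $C$ denotes absolute constants, independent of $C_0$.

We first bound $\Lambda$. The unit ball has volume $\omega_d\le(2\pi e/d)^{d/2}$. Comparing volumes shows that it contains at most $(19/\varepsilon)^d$ points of the slope lattice. There are at most $2B/\varepsilon$ intercepts. In both upper bounds $\varepsilon\ge19K^{-2/(d+4)}$, and therefore

$$\Lambda\le NK^2,\qquad \beta\le CN^2\lambda.\tag{6.1}$$

The forecast (3.2) is found by sorting the numbers $l(z)$. The other steps are sums and maxima over $\mathcal L_t$ and the actions. This proves the assertions on running time.

**6.1. Projections and upper bounds.**

LEMMA 6.1. *Fix $(t,p)$, and let $i$ run over any initial segment of its visits. For every $l\in\mathcal L_t$, with $h_i=(l(z_i)-b_i)^+$,*

$$\sum_i(b_i-y_i)\le4B^2,\qquad \sum_i(y_i-b_i)h_i\le\frac14\sum_ih_i^2+4B^2\ln\big(\Lambda(K+1)\big).$$

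*Proof.* We have $|y_i-b_i|\le B$ and $0\le h_i\le B$, so all weights stay positive.

If $b_i>-1$, the sum in (3.2) equals one. If $b_i=-1$, it is at most one and $y_i-b_i\ge0$. In both cases the total weight grows by at most $(y_i-b_i)/(4B^2)$. Hence the total weight $W$ satisfies

$$0<W\le1+\frac1{4B^2}\sum_i(y_i-b_i)\le K+1.$$

This gives the first inequality. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/4$, we also have

$$\ln(K+1)\ge\ln w(l)\ge-\ln\Lambda+\frac1{4B^2}\sum_i(y_i-b_i)h_i-\frac1{16B^2}\sum_ih_i^2,$$

which gives the second. □

LEMMA 6.2. *There are events $G_1\supseteq\dots\supseteq G_K=:G$ such that $G_k$ is determined by the first $k-1$ episodes, $P(G)\ge1-1/(4K)$, and the following hold on $G_k$ for all $t$.*

*(i) For each attainable site $(p,z)$, some $l$ admissible for $(t,p)$ in episode $k$ satisfies $\varepsilon+l(z)\ge g_t(p,z)$. In particular, $U_t^k\ge g_t$ at attainable sites and $\hat V_t^k\ge V_t^*$.*

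*(ii) Under (B), $U_t^k\circ\varphi_t\ge T_tU^k_{t+1}$.*

*Proof.* The conditional mean of $y_t^i$, given everything up to the choice of $a_t^i$, is

$$\bar y_t^i=(T_tU^i_{t+1})(x_t^i,a_t^i).$$

At that moment $h_i$ is already determined. Fix $(t,p,l)$ and sum over the visits to $(t,p)$. By Hoeffding's lemma,

$$\exp\Big(\frac2{B^2}\sum_i(\bar y_i-y_i)h_i-\frac1{2B^2}\sum_ih_i^2\Big)$$

is a nonnegative supermartingale. Let $G_k$ be the event that

$$\sum_i(\bar y_i-y_i)h_i\le\frac14\sum_ih_i^2+\frac{B^2}2\ln(4mNK\Lambda)\tag{6.2}$$

holds for all $(t,p,l)$ and all initial segments before episode $k$. The maximal inequality and a union bound give $P(G)\ge1-1/(4K)$.

Work on $G_k$. Suppose that $l(z_i)\le\bar y_i$ at all visits to $(t,p)$ before episode $k$. Then $h_i^2\le(\bar y_i-b_i)h_i$. Adding (6.2) to the second inequality of Lemma 6.1 gives

$$\sum_ih_i^2\le\frac12\sum_ih_i^2+\frac\beta2.$$

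So $l$ is admissible in episode $k$.

Now let $F\in\mathcal C_t$ satisfy

$$0\le F\le c_t-1\ \text{ at attainable sites},\qquad F(\zeta_t^i)\le\bar y_t^i\ \text{ for all }i<k.\tag{6.3}$$

A supporting affine function $\tilde l$ of $F(p,\cdot)$ at an attainable site has slope of norm at most $L_t$ and intercept in $[-1,c_t]$. Round the coordinates of its slope towards zero. Lower its intercept by $\varepsilon/4$ and round it down. This gives $l\in\mathcal L_t$ with $\tilde l-\varepsilon\le l\le\tilde l$ on $\mathbb B$. By the previous paragraph $l$ is admissible, and $\varepsilon+l\ge F$ at the chosen site.

We prove (i) by backward induction on $t$, for all episodes up to $k$ at once. If $U_{t+1}^i\ge g_{t+1}$ at attainable sites, monotonicity gives $\bar y_t^i\ge g_t(\zeta_t^i)$. For $t=N$ this is an equality. Also $0\le g_t\le N-t+2$ at attainable sites. Hence $F=g_t$ satisfies (6.3).

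For (ii), choose $F\in\mathcal C_t$ with $F\circ\varphi_t=T_tU_{t+1}^k$. By (i) and the remark in Section 3, it lies between $g_t$ and $c_t-1$ at attainable sites. Since $U_{t+1}^k\le U_{t+1}^i$ for $i<k$, it satisfies (6.3). □

This proves the assertions on validity. Next we express the gap through the distance between envelopes and forecasts. Put

$$D=\sum_{t,k}\big(U_t^k(\zeta_t^k)-b_t^k\big)^+,\qquad \Theta=E(D\,1_G)+6mNB^2,\qquad e_t^k=(U_t^k-g_t)(\zeta_t^k).$$

LEMMA 6.3. *We have $\Gamma_K\le\Theta$, and $E\big(1_G\sum_ke_t^k\big)\le\Theta$ for every $t$.*

*Proof.* The choice of actions gives the telescoping identity

$$\hat V_t^k(x_t^k)-\sum_{s\ge t}r_s^k=\sum_{s\ge t}\big(U_s^k(\zeta_s^k)-y_s^k\big).\tag{6.4}$$

By Lemma 6.1, the sum of (6.4) over $k$ is at most $D+4mNB^2$. Its expectation is therefore at most $E(D\,1_G)+NB/4+4mNB^2$.

For $t=1$ this expectation is $E\sum_k\big(v_k-V_1^{\pi_k}(x_1^k)\big)$. It differs from $\Gamma_K$ only through invalid announcements, which contribute at most $KB\,P(G^c)\le B/4$.

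For general $t$ we have $e_t^k=\hat V_t^k(x_t^k)-Q_t^*(x_t^k,a_t^k)$, and $Q_t^*$ dominates the conditional expectation of $\sum_{s\ge t}r_s^k$. So $E\sum_ke_t^k$ is at most the expected sum of (6.4). Inserting $1_G$ costs at most $B/4$. □

**6.2. Descending sequences.** Let $z_1,\dots,z_n\in\mathbb B$, and let $l_1,\dots,l_n$ be affine and 1-Lipschitz. Write $u_k=l_k(z_k)$. We call the sequence *$\delta$-descending* if

$$l_k(z_i)\le u_i-\delta\qquad\text{for all }i<k.$$

Subsequences inherit this property. The following lemma accounts for the two exponents in Section 4. Its parametrization by point plus slope is a functional version of Dudley's approximation of convex bodies [5].

LEMMA 6.4. *Consider a $\delta$-descending sequence of length $n$, where $0<\delta\le1$, and let $A\ge\delta$.*

*(i) If $0\le u_k-g(z_k)\le A$ for all $k$, where $g$ is convex and 1-Lipschitz on $\mathbb R^d$, then*
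$$n\le C^d\,\frac A\delta\,\sqrt{1+A}\ \delta^{-(d+1)/2}.$$

*(ii) If $l_k\le f$ on $\mathbb B$ and $f(z_k)-u_k\le A$ for all $k$, where $f$ is any function, then*
$$n\le4\cdot5^d\,\frac A\delta\ \delta^{-d/2}.$$

*Proof.* For an affine function $l$ with slope $s$, completing the square gives

$$l(z)+\tfrac12|z-w|^2\ \ge\ l(z_0)+\tfrac12|z_0-w|^2-\tfrac12|w-z_0-s|^2.\tag{6.5}$$

Put $w_k=z_k+\nabla l_k\in2\mathbb B$ and $q_k(w)=u_k+\frac12|z_k-w|^2$. Applying (6.5) to $l_k$ yields

$$q_i(w)-q_k(w)\ge\delta-\tfrac12|w-w_k|^2\qquad(i<k).\tag{6.6}$$

(i) Let $q(w)=\inf_z\big(g(z)+\frac12|z-w|^2\big)$. Let $w_k'\in2\mathbb B$ be the sum of $z_k$ and a subgradient of $g$ at $z_k$. Applying (6.5) to the corresponding supporting function gives

$$0\le q_k(w)-q(w)\le A+\tfrac12|w-w_k'|^2.\tag{6.7}$$

We use the nonincreasing potential

$$\Phi_k=\int_{3\mathbb B}\Big(\min_{i\le k}q_i(w)-q(w)\Big)^{1/2}dw,\qquad 0\le\Phi_k\le3^d\omega_d\sqrt{A+13}.$$

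Fix $k\ge2$ and put

$$r=\frac{\sqrt\delta}2,\qquad \mu=\frac\delta{4A},\qquad \tau=|w_k-w_k'|.$$

The function $F=\min_{i<k}(q_i-q_k)$ is a minimum of affine functions, hence concave. By (6.6), $F(w_k)\ge\delta$, and $F\ge\delta/2$ on the ball of radius $r$ about $w_k$. By (6.7), $F(w_k')\ge-A$. At the point $w_k+\mu(w_k'-w_k)$, concavity therefore gives

$$F\ge(1-\mu)\delta-\mu A\ge\delta/2.$$

Let $H\subset3\mathbb B$ be the convex hull of this point and the ball. Then $F\ge\delta/2$ on $H$.

The set $H$ contains the ball, and also a cone of base radius $r$ and height $\mu\tau$. Since $\omega_d\le2\omega_{d-1}$ and $r\ge\mu\sqrt A$,

$$\mathrm{vol}(H)\ge\frac{\omega_d\,r^{d-1}(r+\mu\tau)}{4d}\ge\frac{\omega_d\,r^{d-1}\mu\,(\sqrt A+\tau)}{4d}.$$

On $H$ we have $|w-w_k'|\le\tau+r$. By (6.7), the number $x=q_k(w)-q(w)$ then satisfies $x+\delta/2\le2(\sqrt A+\tau)^2$. At step $k$ the integrand thus falls on $H$ by at least

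$$\sqrt{x+\delta/2}-\sqrt x\ \ge\ \frac{\delta}{6(\sqrt A+\tau)}.$$

The factor $\sqrt A+\tau$ cancels, and

$$\Phi_{k-1}-\Phi_k\ge\frac{\omega_d\,r^{d-1}\mu\,\delta}{24\,d}.$$

Summing over $k$ proves (i).

(ii) Now let $q(w)=\inf_{z\in\mathbb B}\big(f(z)+\frac12|z-w|^2\big)$. The hypotheses and (6.5) give

$$q(w)-A\le q_k(w)\le q(w)+\tfrac12|w-w_k|^2.$$

Cover $2\mathbb B$ by at most $(5/\sqrt\delta)^d$ balls of radius $\sqrt\delta$. Consider the indices $k$ for which $w_k$ lies in the ball with centre $w$. The values $q_k(w)$ lie in an interval of length $A+\delta/2$. By (6.6) they fall by at least $\delta/2$ from one such index to the next. Hence there are at most $4A/\delta$ such indices. □

**6.3. Proofs of Theorems 4.1 and 4.2.** Fix $t$ and work on $G$. By Lemma 6.2(i), we can write $U_t^k(\zeta_t^k)=\varepsilon+u_k$, where $u_k=l_k(z_t^k)$ and $l_k$ is admissible in episode $k$.

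For $\Delta=\varepsilon,2\varepsilon,4\varepsilon,\dots$, say that episode $k$ has *class $\Delta$* if $u_k-b_t^k\in(\Delta,2\Delta]$. Only values $\Delta<B$ occur, and their number $J'$ is at most $C\lambda$. At time $t$, an episode of class $\Delta$ contributes at most $3\Delta$ to $D$. An episode with no class contributes at most $2\varepsilon$.

We claim that, with $\delta=\min(\Delta/2,1)$,

$$\text{the visits to }(t,p)\text{ of class }\Delta\text{ split into at most }5\beta/\Delta^2\ \ \delta\text{-descending sequences.}\tag{6.8}$$

The argument is the pigeonhole argument of [17]. Since $l_k$ is admissible, at most $4\beta/\Delta^2$ earlier visits $i$ have $l_k(z_t^i)>b_t^i+\Delta/2$. Keep $\lfloor4\beta/\Delta^2\rfloor+1\le5\beta/\Delta^2$ lists, and append $k$ to one which contains none of these visits. Every earlier member $i$ of that list satisfies

$$l_k(z_t^i)\le b_t^i+\Delta/2<u_i-\Delta/2.$$

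This proves (6.8).

For $\kappa\ge1$, let $n_1(\Delta)$ and $n_2(\Delta)$ be the bounds of Lemma 6.4(i) and (ii), with this $\delta$ and with $A=\kappa\Delta$. Summing geometric series separately over $\Delta\le2$ and $2<\Delta<B$ gives

$$\sum_\Delta\frac{n_1(\Delta)}\Delta\le C^d\kappa^{3/2}N^{1/2}\,\varepsilon^{-(d+3)/2},\qquad \sum_\Delta n_2(\Delta)\le C^d\kappa N\,\varepsilon^{-d/2}.\tag{6.9}$$

*Proof of Theorem 4.1.* Take $\kappa=6N$. An episode of class $\Delta$ with $e_t^k>\kappa\Delta$ contributes at most $e_t^k/(2N)$. By Lemma 6.3, all such terms, summed over $t$, contribute at most $\Theta/2$ to $E(D\,1_G)$.

The remaining episodes of class $\Delta$ satisfy the hypothesis of Lemma 6.4(i) with $g=g_t(p,\cdot)-\varepsilon$. By (6.8), they contribute at most $15\beta\,n_1(\Delta)/\Delta$ for each $(t,p)$. Using (6.1) and (6.9), we obtain

$$\Theta\le2NK\varepsilon+\frac\Theta2+C^dmN^5\lambda\,\varepsilon^{-(d+3)/2}.$$

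For $C_0$ large, the last term is at most $NK\varepsilon$. Hence $\Gamma_K\le\Theta\le6NK\varepsilon$. □

Both proofs of Theorem 4.2 compare the current envelope with an earlier one. Fix an episode $n$. Consider the episodes $k\ge n$ of class $\Delta$ for which

$$(U_t^n-g_t)(\zeta_t^k)\le\kappa\Delta.\tag{6.10}$$

Since $g_t(\zeta_t^k)\le\varepsilon+u_k$ and $\varepsilon+l_k\le U_t^n(p_t^k,\cdot)$, Lemma 6.4(ii) applies with $f=U_t^n(p,\cdot)-\varepsilon$. By (6.8), their total contribution to $D$ is at most

$$15\,m\beta\,n_2(\Delta)/\Delta.\tag{6.11}$$

*Proof of Theorem 4.2 under (B).* Divide the episodes into $J\le2\lambda$ blocks $n\le k<2n$, where $n$ is a power of two. Take $\kappa=6NJ$. Let $\bar v_k$, $v^*$ and $j_k$ be the means of $\hat V_1^k$, $V_1^*$ and $V_1^{\pi_k}$ under the initial law.

Let $k$ lie in the block starting at $n$, and write $E_k$ for expectation given the first $k-1$ episodes. On $G_n$, Lemma 6.2(ii) holds for every action. Iterating it along episode $k$ gives

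$$E_k\Big(\sum_{s<t}r_s^k+U_t^n(\zeta_t^k)-\rho_t(x_t^k,a_t^k)\Big)\le\bar v_n.$$

With $g_t$ in place of $U_t^n$, the left side is at least $j_k$. Therefore, on $G_n$,

$$E_k\,(U_t^n-g_t)(\zeta_t^k)\le(\bar v_n-v^*)^++(v^*-j_k).$$

The numbers $\bar v_k$ do not increase, so Jensen's inequality gives

$$n\,E(\bar v_n-v^*)^+\le\sum_{k\le n}E(\bar v_k-v^*)^+\le\Gamma_K-\mathrm{Reg}_K.$$

The block has at most $n$ episodes, and $U_t^n\ge g_t$ at attainable sites on $G_n\supseteq G$. Consequently

$$E\Big(1_G\sum_{k\text{ in the block}}(U_t^n-g_t)(\zeta_t^k)\Big)\le\Gamma_K.$$

The episodes which violate (6.10) thus contribute at most $3NJ\,\Gamma_K/\kappa\le\Theta/2$ in expectation. For the others, sum (6.11) over times, blocks and classes, using (6.9) and $\Delta\ge\varepsilon$. This gives

$$\Theta\le2NK\varepsilon+\frac\Theta2+C^dmN^5\lambda^3\,\varepsilon^{-(d+2)/2},$$

and hence $\Gamma_K\le6NK\varepsilon$. □

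*Proof of Theorem 4.2 under (C).* Take $\kappa=6N$. As in Theorem 4.1, the episodes with $e_t^k>\kappa\Delta$ contribute at most $\Theta/2$.

Fix $t$ and $\Delta$, and put $\vartheta=\varepsilon/(J'\Delta)\le1$. The sets

$$X_k=\{\zeta:\ (U_t^k-g_t)(\zeta)\le\kappa\Delta\}$$

increase with $k$, and $X_k$ is determined by the first $k-1$ episodes. Start a block at episode 1. If the current block started at $n$, start the next one at the first $k$ with $\nu_t(X_k\setminus X_n)>\vartheta$. Since $M\ge1$, there are at most $2M/\vartheta$ blocks.

Each remaining episode $k$ of class $\Delta$ has $\zeta_t^k\in X_k$. Let $n$ be the start of its block. By (C), the expected number of episodes with $\zeta_t^k\in X_k\setminus X_n$ is at most $\vartheta K$. These contribute at most $3K\varepsilon/J'$ in expectation.

Episodes with $\zeta_t^k\in X_n$ satisfy (6.10). By (6.11), they contribute at most $30\,mMJ'\beta\,n_2(\Delta)/\varepsilon$ over all blocks. Summing over $t$ and $\Delta$ gives

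$$\Theta\le5NK\varepsilon+\frac\Theta2+C^dmMN^5\lambda^2\,\varepsilon^{-(d+2)/2}.$$

Hence $\Gamma_K\le12NK\varepsilon$. □

**6.4. Proof of Theorem 4.3.** Here $c$ denotes positive constants depending only on $d$, and $L_t=1$. All three parts use one construction, with parameters $s,\eta\in(0,1/2]$. Put $\epsilon=s^2\eta/8$.

*Layers.* Take a maximal $2\sqrt\eta$-separated set of unit vectors which contains a pair of opposite vectors. It has $n_0\ge\max(2,c\,\eta^{-(d-1)/2})$ elements. For $j=1,\dots,n:=\lfloor1/(2\eta)\rfloor$, layer $j$ consists of these vectors multiplied by $R_j=1/2+j\eta$.

To the point $R_je$ attach the affine function

$$h(z)=\langle e,z\rangle-R_j+\eta.$$

It equals $\eta$ at that point. It is nonpositive at the other points of layer $j$ and on all earlier layers. Also $h(z)\le|z|$ everywhere.

*Patches.* For each position, take a maximal $3s$-separated set of centres $o_i$ in $\frac12\mathbb B$. Place a copy of the layers, scaled by $s$, around each centre. This gives $P\ge m\max(1,(6s)^{-d})$ patches in all. Put

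$$a_i(z)=\tfrac18\big(|z|^2-|z-o_i|^2\big),\qquad g^0=\max_ia_i.$$

Each $a_i$ is affine, and $g^0=a_i$ on patch $i$.

*Marks.* To *mark* a point of patch $i$, with attached function $h$, include in this maximum the affine function

$$a_i(z)+\frac{s^2}8\,h\Big(\frac{z-o_i}s\Big).$$

This raises the value at the marked point by $\epsilon$. It changes no other point of the same layer or of an earlier layer.

It also leaves every other patch $i'$ unchanged. Indeed, at a point $z$ of that patch we have $u=|z-o_i|/s\ge2$, so

$$a_{i'}(z)-a_i(z)\ge s^2(u^2-1)/8\ge s^2u/8.$$

For any set of marks, let $g$ be $3/4$ plus the enlarged maximum. It is convex and 1-Lipschitz. Use the offset $\rho=1/2+g^0$, which does not depend on the marks. At each constructed site, let the reward be Bernoulli with mean $g-\rho\in[1/4,1/2]$.

The Bernoulli laws with means $1/4$ and $1/4+\epsilon$ have relative entropy at most $6\epsilon^2$, in either order. We combine this with the chain rule and Pinsker's inequality, as in [1].

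(a) Take $s=1/2$. The states are the constructed sites, and there is one action. Present the states in the order of their layers, each for $T=\lfloor1/(48\epsilon^2)\rfloor$ consecutive episodes. We have $Pn_0nT\ge c\,m\,\eta^{-(d+5)/2}$. This is at least $K$ if $\eta$ is a sufficiently small multiple of $(m/K)^{2/(d+5)}$.

Fix an episode $k$. Compare the problem without marks to the problem in which only the current state is marked. The laws of the history before episode $k$ differ by at most $\sqrt{3T\epsilon^2}\le1/4$ in total variation.

In the marked problem, validity gives $v_k\ge1/4+\epsilon$ with probability at least $3/4$. In the unmarked problem this event therefore has probability at least $1/2$. There the optimal value is $1/4$, so $\Gamma_K\ge K\epsilon/2$.

(b) Take $\eta=1/2$ and $s=\frac16(m/K)^{1/(d+4)}$. At every time, the state is an independent, uniformly chosen patch. The two actions correspond to two opposite points of its single layer. For each time and each patch, mark one of these two points at random, independently.

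The next state does not depend on the present state or action. Hence every $T_tf$ is the function $g$ of time $t$ plus a constant, and (A) and (B) hold. Condition (C) holds with $M=2$, by giving mass $1/P$ to each site in use.

Changing one mark changes the law of the history by at most $\sqrt{3\epsilon^2K/P}\le1/2$ in total variation. Averaged over the marks, every decision is therefore wrong with probability at least $1/4$. Some choice of marks gives $\mathrm{Reg}_K\ge NK\epsilon/4$, and $\epsilon=s^2/16$.

(c) For $\epsilon$ small in terms of $d$, take

$$s=\tfrac16\min\big(1,(m\epsilon)^{1/(d+2)}\big),\qquad \eta=8\epsilon/s^2.$$

Then $\eta\le1/2$ and $n\le P/2$.

We run $n$ phases. In phase $j$, the initial state offers as actions the points of layer $j$ in all patches not marked in earlier phases. One of these points is marked uniformly at random. There are $n'\ge Pn_0/2\ge2$ actions. The phase lasts $T=\lfloor Pn_0/(96\epsilon^2)\rfloor$ episodes, or until all $K$ episodes are used. All marks, and hence all initial states, can be drawn in advance.

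Earlier marks lie in excluded patches, and later marks do not affect layer $j$. So, given the past, the marked action is uniform and has mean reward $1/4+\epsilon$, while all other actions have mean $1/4$.

Compare this phase with one in which all means are $1/4$. By Pinsker's inequality and Cauchy–Schwarz, the expected fraction of episodes which use the marked action is at most

$$\frac1{n'}+\sqrt{\frac{3T\epsilon^2}{n'}}\le\frac34.$$

Hence some choice of marks gives $\mathrm{Reg}_K\ge K\epsilon/4$, provided $K\le nT$. Finally,

$$nT\ge c\,m\,s^{-d}\eta^{-(d+1)/2}\epsilon^{-2}\ge c\,m\,\epsilon^{-(d+5)/2}\min\big(1,(m\epsilon)^{1/(d+2)}\big).$$

The proviso holds when $\epsilon$ is a small multiple of $K^{-1/\gamma}$. If $m\ge K^{2/(d+7)}$, it also holds when $\epsilon$ is a small multiple of $(m/K)^{2/(d+5)}$. □
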